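\documentclass{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{The Kronecker form and the solution space of\\ generalized $\top$-Stein matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrix equation $AXB-CX^\top D=E$, which contains the $\top$-Stein equation, and periodic systems of this kind. The coefficients may have any compatible sizes, their entries lie in an arbitrary field, and no regularity is assumed. In the first part we express the Kronecker form of the associated operator pencil through the canonical form of the cycle of coefficients. In the second part we obtain a closed formula for the dimension of the homogeneous solution space. For a single equation we deduce necessary and sufficient conditions for having at most one solution and, separately, for having a solution for every right-hand side. In the last part we give the analogues for the complex conjugate transpose, and we reduce the transposed system to scalar recurrences and one nonsingular-coefficient $\top$-Stein equation.
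\end{abstract}

\section{Introduction}

We start from the $\top$-Stein matrix equation
\begin{equation}\label{stein}
X=CX^\top D+E
\end{equation}
over a field $\F$. It is the case $A=I$, $B=I$ of
\begin{equation}\label{gen}
AXB-CX^\top D=E,
\end{equation}
where $X\in\F^{n_0\times n_1}$ is unknown and
\[
A\in\F^{m_0\times n_0},\quad B\in\F^{n_1\times m_1},\quad C\in\F^{m_0\times n_1},\quad D\in\F^{n_0\times m_1},\quad E\in\F^{m_0\times m_1}.
\]
In turn, Eq.~\eqref{gen} is the case $r=1$ of the periodic system
\begin{equation}\label{sys}
A_kX_kB_k-C_kX_{k+1}D_k=E_k\quad(0\le k<r),\qquad X_r=X_0^\top,
\end{equation}
which appears in the decoupling of saddle-point matrices given as products~\cite{DIPR19}.

Most of the earlier work asks when these equations are uniquely solvable for every right-hand side. Zhou, Lam and Duan~\cite{ZLD} obtained a sufficient condition for~\eqref{stein} by passing to a standard Stein equation. For real square matrices, Chiang~\cite[Theorem~2.1]{Chiang} proved that \eqref{stein} is uniquely solvable exactly when $\sigma(C^\top D)\setminus\{-1\}$ is reciprocal free and $-1$ has algebraic multiplicity at most one; see also~\cite{CCL}. His proof lists the eigenvalues of the operator $X\mapsto CX^\top D$. De Ter\'an and Iannazzo~\cite{DI} extended the criterion to~\eqref{gen} with square coefficients. Up to signs and the arrangement of the blocks, they use the pencil
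\begin{equation}\label{Q}
\cQ(\lambda)=\begin{bmatrix}\lambda A&-C\\-D^\top&\lambda B^\top\end{bmatrix}.
\end{equation}
Together with Poloni and Robol, they went on to treat \eqref{gen} with rectangular complex coefficients~\cite{DIPR18} and \eqref{sys} with square ones~\cite{DIPR19}.

These criteria do not say how many solutions there are when they fail. Moreover, if $n_0n_1\ne m_0m_1$, then the operator in~\eqref{gen} is never bijective, and the natural questions are whether it is injective and whether it is surjective. The criterion of~\cite{DIPR18} leaves both open. Consistency for one given right-hand side has a Roth-type characterization in characteristic different from two~\cite{DK}. The homogeneous solution space is known for the complex equations $XA+AX^\top=0$~\cite{DD}, $AX+X^\top B=0$~\cite{DDGMR} and $AX+BX^\top=0$~\cite{DT}, in each of which two of the four coefficients are identity matrices, and for the equation without transposition~\cite{Kosir}. We know of no such result for~\eqref{gen} or~\eqref{sys}. The next remark shows that the answer cannot be read from the Kronecker form of $\cQ$; compare the invertibility conditions in~\cite{DIPR18}.

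\begin{Remark}\label{rem1}
Let $A=B=[1\ \ 0]$ and $X=[x_1\ \ x_2]^\top$. For $C=1$ and $D=\operatorname{diag}(0,1)$, the left side of~\eqref{gen} is $[x_1\ \ {-x_2}]$. For $C=0$ and $D=I_2$, it is $[x_1\ \ 0]$. The homogeneous solution spaces have dimensions $0$ and $1$. Yet the sizes agree, and in both cases $\cQ$ has the Kronecker form $(\lambda I_2-J_2(0))\oplus[-1]$.
\end{Remark}

This paper has three aims. The first is to determine the whole Kronecker form of the operator pencil of~\eqref{sys}, for all sizes and over every field (Theorem~\ref{KCF}). For $r=1$ this pencil is $X\mapsto\lambda AXB-CX^\top D$. For~\eqref{stein}, Chiang's list of eigenvalues is thereby refined to a Jordan form. In positive characteristic, the sizes of the blocks at nonzero finite eigenvalues are expressed through the known Jordan form of a Kronecker product of two Jordan blocks.

The second aim is a closed formula for the dimension of the homogeneous solution space of~\eqref{sys} (Theorem~\ref{DIM}). Chiang's theorem is the statement of when this number is zero for a real square $\top$-Stein equation. From the formula we answer the injectivity and surjectivity questions for~\eqref{gen} (Theorem~\ref{ONE}), and we find the sizes for which an injective equation exists (Corollary~\ref{SIZE}).

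The third aim is to carry Theorems~\ref{KCF}, \ref{DIM} and~\ref{ONE} over to the complex conjugate transpose, and to describe how the solutions of~\eqref{sys} are obtained.

Several of our tools are borrowed. The cyclic arrangement of the coefficients comes from~\cite{DI,DIPR19}. In place of the periodic Schur form we use the classification of cycles of linear maps due to Nazarova~\cite{Naz} and to Donovan and Freislich~\cite{DF}. Splitting an equation according to single blocks and pairs of blocks is the method of~\cite{DD,DDGMR,DT}. The rule for two different blocks is a form of Herschend's tensor product formula~\cite{Her}. The transposition also couples each block with itself, and this case is handled in Lemmas~\ref{strings} and~\ref{regular}.

Section~2 contains the Kronecker form and Section~3 the solvability conditions. Section~4 deals with the conjugate transpose, Section~5 gives the solution procedure, and Section~6 concludes.

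\section{The Kronecker form of the operator in Eq.~\eqref{sys}}

We write $J_h(\mu)$ for the Jordan block of order $h$, $\otimes$ for the Kronecker product, and $\sim$ for strict equivalence of pencils. Direct summands with no rows or no columns are allowed. For a linear operator $G$, put
\[
\Gamma_s(G):(v_0,\dots,v_{s-1})\mapsto(v_1,\dots,v_{s-1},Gv_0).
\]
This is a block companion matrix, so
\begin{equation}\label{comp}
\lambda I-\Gamma_s(G)\ \text{ is unimodularly equivalent to }\ I\oplus(\lambda^sI-G).
\end{equation}

In~\eqref{sys}, set $A_{k+r}=B_k^\top$ and $C_{k+r}=D_k^\top$ for $0\le k<r$, and extend with period $2r$. We obtain a \emph{cycle}, that is, a $2r$-periodic sequence
\[
S=(A_k,C_k)_{k\in\Z},\qquad A_k\in\F^{m_k\times n_k},\quad C_k\in\F^{m_k\times n_{k+1}}.
\]
Its pencil is $\cQ(\lambda):(v_k)\mapsto(\lambda A_kv_k-C_kv_{k+1})$, with $k$ taken modulo $2r$. For $r=1$ this is~\eqref{Q}. We call $S$ \emph{equivalent} to $(P_kA_kQ_k,\,P_kC_kQ_{k+1})_k$ whenever $P_k$ and $Q_k$ are invertible and $2r$-periodic.

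For two cycles $S$ and $S'$, define a pencil on the $2r$-periodic sequences of matrices $X_k\in\F^{n_k\times n'_{k+r}}$ by
\begin{equation}\label{LSS}
(\cL_{S,S'}(\lambda)X)_k=\lambda A_kX_k(A'_{k+r})^\top-C_kX_{k+1}(C'_{k+r})^\top .
\end{equation}
The map $\iota:(X_k)_k\mapsto(X_{k+r}^\top)_k$ satisfies $\iota\,\cL_{S,S'}=\cL_{S',S}\,\iota$. In particular $\cL_{S,S'}\sim\cL_{S',S}$. Let $\cL_S$ be the restriction of $\cL_{S,S}$ to the sequences fixed by $\iota$, both in the domain and in the codomain. Such a sequence is determined by its terms $X_0,\dots,X_{r-1}$, which are arbitrary. Hence \eqref{sys} is the equation
\[
\cL_S(1)X=E .
\]

The substitutions $X_k=Q_k\widetilde X_k(Q'_{k+r})^\top$ and $\widetilde E_k=P_kE_k(P'_{k+r})^\top$ show that equivalent cycles give strictly equivalent pencils $\cL_{S,S'}$. Taking $P'=P$ and $Q'=Q$ shows the same for $\cL_S$. Partitioning $X_k$ into blocks shows that $\cL_{S,S'}$ is additive in each argument. Now let $S=\bigoplus_iS_i$. In terms of blocks, $\iota X=X$ reads $X_{k+r}^{ji}=(X_k^{ij})^\top$. For $i<j$, the periodic sequence $X^{ij}$ is therefore arbitrary and determines $X^{ji}$. The same holds in the codomain, and so
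\begin{equation}\label{split}
\cL_S\sim\bigoplus_i\cL_{S_i}\oplus\bigoplus_{i<j}\cL_{S_i,S_j}.
\end{equation}

We next describe the summands that occur. An \emph{interval} is a set
\[
U=[\alpha,\beta]=\{x\in\tfrac12\Z:\alpha\le x\le\beta\},\qquad \alpha,\beta\in\tfrac12\Z,\quad\alpha\le\beta .
\]
Take a symbol $e_x$ for each integer $x\in U$ and a symbol $f_y$ for each noninteger $y\in U$, and put $f_y=0$ for $y\notin U$. The \emph{string} $S(U)$ is the cycle in which $\F^{n_k}$ has the basis $\{e_x:x\equiv k\}$, $\F^{m_k}$ has the basis $\{f_y:y-\frac12\equiv k\}$, and
\[
A_xe_x=f_{x+1/2},\qquad C_{x-1}e_x=f_{x-1/2}.
\]
All congruences are modulo $2r$. The pencil of $S(U)$ is
\[
K_U(\lambda):\ e_x\mapsto\lambda f_{x+1/2}-f_{x-1/2}.
\]
It is a single Kronecker block, unchanged by integer translations of $U$. With $w=\beta-\alpha$, there are four \emph{types}:
\[
\begin{array}{c|c|c|l}
\text{type}&\alpha&\beta&K_U\\ \hline
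\mathrm R&\in\Z&\in\Z&\text{right singular block of size }w\times(w+1)\\
\mathrm L&\notin\Z&\notin\Z&\text{left singular block of size }(w+1)\times w\\
0&\in\Z&\notin\Z&\text{Jordan block of order }w+\frac12\text{ at }0\\
\infty&\notin\Z&\in\Z&\text{Jordan block of order }w+\frac12\text{ at }\infty
\end{array}
\]
We let $K_\emptyset$ be the $0\times0$ pencil. For an invertible matrix $M\in\F^{N\times N}$, let $S(M)$ be the cycle in which $C_k=M$ for $k\equiv r-1$ and all other matrices equal $I_N$.

\begin{Lemma}[\cite{Naz,DF}]\label{class}
Over any field, every cycle is equivalent to
\begin{equation}\label{can}
S(U_1)\oplus\dots\oplus S(U_q)\oplus S(M),
\end{equation}
where $q\ge0$ and $M$ is invertible of order $N\ge0$. The intervals are unique up to order and translations by multiples of $2r$, and $M$ is unique up to similarity.
\end{Lemma}

This formulation is in~\cite[Theorem~3.2 and Lemma~3.1]{Ser}, applied to a cycle of $4r$ alternating arrows. It gives
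\begin{equation}\label{Qcan}
\cQ\sim K_{U_1}\oplus\dots\oplus K_{U_q}\oplus(\lambda I-\Gamma_{2r}(M)).
\end{equation}
Thus the Kronecker form of $\cQ$ retains the types and lengths of the intervals but forgets their positions. The positions enter through the set of odd multiples of $r$,
\[
T=r+2r\Z .
\]

\begin{Lemma}\label{strings}
Let $U,V$ be intervals and let $M\in\F^{N\times N}$ be invertible. Then
\begin{enumerate}
\item $\cL_{S(U),S(V)}\sim\bigoplus_{t\in T}K_{U\cap(V+t)}$;
\item $\cL_{S(U)}\sim\bigoplus_{t\in T,\,t>0}K_{U\cap(U+t)}$;
\item $\cL_{S(U),S(M)}\sim K_U^{\oplus N}$, the direct sum of $N$ copies of $K_U$;
\item $\cL_{S(M)}=\lambda I-\Gamma_r(\tau_M)$, where $\tau_M(X)=MX^\top$ for $X\in\F^{N\times N}$.
\end{enumerate}
\end{Lemma}

\pf
1. Primes refer to $V$. For integers $x\in U$ and $x'\in V$ with $x-x'\in T$, let $\langle e_x,e'_{x'}\rangle$ be the periodic sequence equal to $e_x(e'_{x'})^\top$ at the indices $k\equiv x$ and to zero elsewhere. These sequences form a basis of the domain. Define the basis $\langle f_y,f'_{y'}\rangle$ of the codomain in the same way, using the indices $k\equiv y-\frac12$. By~\eqref{LSS},
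\[
\langle e_x,e'_{x'}\rangle\mapsto\lambda\langle f_{x+1/2},f'_{x'+1/2}\rangle-\langle f_{x-1/2},f'_{x'-1/2}\rangle .
\]
The difference $t$ of the two subscripts is preserved. For fixed $t\in T$, the first subscript runs through $U\cap(V+t)$, and the displayed map is $K_{U\cap(V+t)}$.

2. Take $V=U$ in Part~1. The involution $\iota$ interchanges the two entries of each basis element. It therefore interchanges the summands indexed by $t$ and $-t$, which are different because $0\notin T$. Hence $X\mapsto X+\iota X$ maps the sum of the summands with $t>0$ isomorphically onto the fixed space of $\iota$, in every characteristic. This holds in the domain and in the codomain, and the map commutes with the pencil.

3. Let $C'_k$ denote the matrices $C_k$ of $S(M)$. Define invertible matrices $G_x$, $x\in\Z$, by $G_0=I$ and $G_{x-1}=C'_{x-1+r}G_x$. With the notation of Part~1, for $v\in\F^N$ we have
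\[
\langle e_x,G_xv\rangle\mapsto\lambda\langle f_{x+1/2},G_xv\rangle-\langle f_{x-1/2},G_{x-1}v\rangle .
\]
As $v$ runs through a basis of $\F^N$, the sequences $\langle e_x,G_xv\rangle$ and $\langle f_y,G_{y-1/2}v\rangle$ form bases of the domain and the codomain. Each $v$ gives one copy of $K_U$.

4. The components of $\cL_{S(M)}(\lambda)X$ are $\lambda X_k-X_{k+1}$ for $0\le k<r-1$, and $\lambda X_{r-1}-MX_0^\top$.
\epf

It remains to find the Jordan form of $\tau_M$. From now on, let
\begin{equation}\label{JM}
J_{h_1}(\mu_1)\oplus\dots\oplus J_{h_b}(\mu_b)
\end{equation}
be the Jordan form of $M$ over the algebraic closure $\overline\F$. Let $\ell_1(h,h')\ge\ell_2(h,h')\ge\cdots$ be the orders of the Jordan blocks of $J_h(1)\otimes J_{h'}(1)$, followed by zeros. In every characteristic, exactly $\min\{h,h'\}$ of these numbers are positive; the proof below recovers this known fact. In characteristic zero,
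\[
\ell_s(h,h')=h+h'+1-2s\qquad(1\le s\le\min\{h,h'\})
\]
by~\cite[Theorem~4.3.17]{HJ}. In positive characteristic they are given by a recursion~\cite{Ren}, which we shall not need.

\begin{Lemma}\label{regular}
Over $\overline\F[\lambda]$, the pencil $\lambda I-\tau_M$ is unimodularly equivalent to a diagonal matrix whose entries different from $1$ are
\begin{align}
&(\lambda^2-\mu_i\mu_j)^{\ell_s(h_i,h_j)},&& i<j,\quad 1\le s\le\min\{h_i,h_j\},\label{off}\\
&(\lambda-\mu_i)^{\ell_{2s-1}(h_i,h_i)}(\lambda+\mu_i)^{\ell_{2s}(h_i,h_i)},&& 1\le i\le b,\quad 1\le s\le\lceil h_i/2\rceil.\label{diag}
\end{align}
\end{Lemma}

In odd characteristic, the alternation in~\eqref{diag} corresponds to Barry's description of symmetric and exterior squares~\cite{Barry}. In characteristic two, $\tau_{J_h(1)}$ is a tensor-induced operator of the kind studied by Himstedt and Symonds~\cite{HS}. We give a direct proof for all characteristics.

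\medskip
\pf
We may assume $\F=\overline\F$. Since $\tau_{PMP^{-1}}(PXP^\top)=P\tau_M(X)P^\top$, we may also assume that $M=\bigoplus_iM_i$ with $M_i=\mu_iJ_{h_i}(1)$. Partition $X$ accordingly. Then $\tau_M$ acts separately on each pair $(X^{ij},X^{ji})$ with $i<j$ and on each block $X^{ii}$.

\emph{Step 1: pairs of blocks.} In the coordinates $Y_0=X^{ij}$ and $Y_1=M_i(X^{ji})^\top$, the action is $(Y_0,Y_1)\mapsto(Y_1,M_iY_0M_j^\top)$. This is $\Gamma_2(M_j\otimes M_i)$. Substituting $z=\lambda^2$ in the Smith form of $zI-M_j\otimes M_i$ and using~\eqref{comp}, we obtain the entries~\eqref{off}.

To count them, put
\[
R_d=\F[x,x^{-1}]/((x-1)^d),\qquad Z=\F[x,y]/((x-1)^h,(y-1)^{h'}),\qquad\theta=xy-1 .
\]
The matrix $J_h(1)\otimes J_{h'}(1)$ represents multiplication by $xy$ on $Z$. Setting $y=x^{-1}$ gives $Z/\theta Z\cong R_{\min\{h,h'\}}$, so there are $\min\{h,h'\}$ Jordan blocks.

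\emph{Step 2: a filtration for one block.} Since $\tau_{\mu J}=\mu\tau_J$, it suffices to prove~\eqref{diag} for $\tau=\tau_{J_h(1)}$. Take $h'=h$, write $\ell_s=\ell_s(h,h)$, and identify $\F^h$ with $R_h$ so that $J_h(1)$ is multiplication by $x$. Identifying $uv^\top$ with $u(x)v(y)\in Z$, we have
\[
(\tau g)(x,y)=x\,g(y,x),\qquad \tau^2-1=\theta .
\]
For $j\ge0$, let
\[
Z_j=\theta^jZ/\theta^{j+1}Z,\qquad d_j=\dim Z_j=\#\{s:\ell_s>j\}.
\]
Multiplication by $\theta^j$ maps $Z/\theta Z=R_h$ onto $Z_j$. It is a homomorphism of $Z$-modules and commutes with $\tau$. Its kernel is an ideal of $R_h$ of codimension $d_j$, and the only such ideal is generated by $(x-1)^{d_j}$. Thus the action of $\tau$ on $Z_j$ is similar to
\[
\tau_{d}:R_d\to R_d,\qquad g(x)\mapsto x\,g(x^{-1}),\qquad\text{with }d=d_j .
\]

\emph{Step 3: the rank of $\tau_d-1$ is $\lfloor d/2\rfloor$.} The range is spanned by the classes of
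\[
x^{i+1}-x^{-i}=(x-1)(x^{-i}+x^{-i+1}+\dots+x^{i}),\qquad i\ge0 .
\]
The sums $x^{-i}+\dots+x^i$ form a basis of the Laurent polynomials invariant under $x\mapsto x^{-1}$. So do the powers $(x-2+x^{-1})^i=x^{-i}(x-1)^{2i}$. The range is therefore spanned by the classes of $x^{-i}(x-1)^{2i+1}$. Those with $2i+1<d$ are independent, since they vanish to different orders at $x=1$, and the others are zero. This proves the claim.

\emph{Step 4: the block sizes.} By the definition of $d_j$,
\begin{equation}\label{conj}
\begin{split}
\#\{j:\lceil d_j/2\rceil\ge s\}&=\#\{j:d_j\ge2s-1\}=\ell_{2s-1},\\
\#\{j:\lfloor d_j/2\rfloor\ge s\}&=\#\{j:d_j\ge2s\}=\ell_{2s}.
\end{split}
\end{equation}
Suppose that the characteristic is not two. Then $\tau$ is an involution on $Z_j$, and by Step~3 its eigenspaces for $1$ and $-1$ have dimensions $\lceil d_j/2\rceil$ and $\lfloor d_j/2\rfloor$. These dimensions count the Jordan blocks of $\tau$ of order greater than $j$ at $1$ and at $-1$. By~\eqref{conj}, the $s$-th largest blocks at $1$ and at $-1$ have orders $\ell_{2s-1}$ and $\ell_{2s}$. There are no other eigenvalues, since $\theta$ is nilpotent.

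In characteristic two, put $u=\tau-1$, so that $\theta=u^2$. The cokernel and the range of $u$ on $Z_j$ are $u^{2j}Z/u^{2j+1}Z$ and $u^{2j+1}Z/u^{2j+2}Z$. By Step~3, they have dimensions $\lceil d_j/2\rceil$ and $\lfloor d_j/2\rfloor$. By~\eqref{conj}, the $s$-th largest Jordan block of $\tau$ has order
\[
\#\{i\ge0:\dim u^iZ/u^{i+1}Z\ge s\}=\ell_{2s-1}+\ell_{2s}.
\]
In both cases the invariant factors of $\tau$ are $(\lambda-1)^{\ell_{2s-1}}(\lambda+1)^{\ell_{2s}}$, and they differ from $1$ exactly for $s\le\lceil h/2\rceil$.
\epf

\begin{Theorem}\label{KCF}
Let the coefficients of~\eqref{sys} have any compatible sizes over any field, and let \eqref{can} be the canonical form of their cycle $S$. Then
\[
\cL_S\sim\cK\oplus(\lambda I-\Gamma_r(\tau_M)),
\]
where
\begin{equation}\label{K}
\cK=\bigoplus_{i}K_{U_i}^{\oplus N}\ \oplus\ \bigoplus_i\bigoplus_{t\in T,\,t>0}K_{U_i\cap(U_i+t)}\ \oplus\ \bigoplus_{i<j}\bigoplus_{t\in T}K_{U_i\cap(U_j+t)} .
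\end{equation}
The pencil $\cK$ consists of all the singular blocks of $\cL_S$ and all its Jordan blocks at $0$ and $\infty$. The remaining elementary divisors over $\overline\F$ are the prime power factors of the polynomials $g(\lambda^r)$, where $g$ runs through~\eqref{off} and~\eqref{diag}.
\end{Theorem}

\pf
Apply \eqref{split} to~\eqref{can} and use Lemma~\ref{strings}. The operator $\Gamma_r(\tau_M)$ is invertible, so its pencil is regular and has only finite nonzero eigenvalues. Its elementary divisors follow from~\eqref{comp} and Lemma~\ref{regular}, with $\lambda$ replaced by $\lambda^r$.
\epf

\section{Solvability conditions of Eqs.~\eqref{stein}--\eqref{sys}}

For real numbers $a$ and $c$, let
\[
\nu(a,c)=\#\{t\in T:a\le t\le c\}
=\max\Bigl\{0,\ \Bigl\lfloor\frac{c-r}{2r}\Bigr\rfloor-\Bigl\lceil\frac{a-r}{2r}\Bigr\rceil+1\Bigr\}.
\]
For intervals $U=[\alpha,\beta]$ and $V=[\alpha',\beta']$, define $\kappa(U,V)=\kappa(V,U)$ by the following table. It is zero for the unordered pairs of types that are not listed.
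\begin{equation}\label{table}
\begin{array}{c|c|l}
\text{type of }U&\text{type of }V&\kappa(U,V)\\ \hline
\mathrm R&\mathrm R&\nu(\alpha-\beta',\ \beta-\alpha')\\
\mathrm R&0&\nu(\beta-\beta',\ \beta-\alpha')\\
\mathrm R&\infty&\nu(\alpha-\beta',\ \alpha-\alpha')\\
\mathrm R&\mathrm L&\nu(\beta-\beta',\ \alpha-\alpha')\\
0&\infty&\nu(\alpha-\beta',\ \min\{\alpha-\alpha',\beta-\beta'\})
\end{array}
\end{equation}

\begin{Theorem}\label{DIM}
In the setting of Theorem~\ref{KCF}, write $U_i=[\alpha_i,\beta_i]$ and let \eqref{JM} be the Jordan form of $M$. The solution space of the homogeneous system~\eqref{sys} has dimension $\rho+\omega$, where
\begin{align}
\rho&=\sum_{U_i\text{ of type }\mathrm R}\Bigl(N+\Bigl\lfloor\frac{\beta_i-\alpha_i+r}{2r}\Bigr\rfloor\Bigr)+\sum_{i<j}\kappa(U_i,U_j),\label{rho}\\
\omega&=\sum_{\mu_i=1}\Bigl\lceil\frac{h_i}2\Bigr\rceil+\sum_{\mu_i=-1\ne1}\Bigl\lfloor\frac{h_i}2\Bigr\rfloor+\sum_{\substack{i<j\\ \mu_i\mu_j=1}}\min\{h_i,h_j\}.\label{omega}
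\end{align}
The middle sum in~\eqref{omega} is empty in characteristic two. Moreover, $\rho$ is the number of right singular blocks of $\cL_S$.
\end{Theorem}

\pf
The kernel of $K_W(1)$ has dimension one if $W$ has type R, and is zero otherwise. We therefore count the intervals of type R in~\eqref{K}.

A nonempty intersection $U_i\cap(U_i+t)$ has the type of $U_i$. For $t>0$ it is nonempty exactly when $t\le\beta_i-\alpha_i$. Hence the first two sums in~\eqref{K} contribute the first sum in~\eqref{rho}.

The intersection $U\cap(V+t)$ is nonempty exactly when
\begin{equation}\label{nonempty}
\alpha-\beta'\le t\le\beta-\alpha',
\end{equation}
and its endpoints are then $\max\{\alpha,\alpha'+t\}$ and $\min\{\beta,\beta'+t\}$. If both left endpoints or both right endpoints are nonintegers, it never has type R. This excludes precisely the pairs missing from~\eqref{table}. For the listed pairs, an endpoint of the intersection is automatically an integer except in the following cases.
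\begin{itemize}
\item If $\alpha\in\Z$ and $\alpha'\notin\Z$, the left endpoint is an integer exactly when $t\le\alpha-\alpha'$.
\item If $\beta\in\Z$ and $\beta'\notin\Z$, the right endpoint is an integer exactly when $t\ge\beta-\beta'$.
\item If $\beta\notin\Z$ and $\beta'\in\Z$, the right endpoint is an integer exactly when $t\le\beta-\beta'$.
\end{itemize}
Combining these conditions with~\eqref{nonempty} gives the five rows of~\eqref{table}. Thus $\cK$ has $\rho$ right singular blocks.

Finally, the nullity of $I-\Gamma_r(\tau_M)$ is unchanged by extending the field. By~\eqref{comp} and Lemma~\ref{regular}, it is the number of polynomials in~\eqref{off} and~\eqref{diag} that vanish at $\lambda=1$. Since $\ell_s(h,h)>0$ exactly for $s\le h$, this number is $\omega$.
\epf

Over $\mathbb C$, the term $\omega$ taken alone is the known count for $X-MX^\top=0$, a case of~\cite{DT}.

\begin{Remark}
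In Remark~\ref{rem1} we have $N=0$. The intervals are $[0,\frac32]$, $[-\frac12,0]$ for the first equation and $[1,\frac52]$, $[-\frac12,0]$ for the second. Table~\eqref{table} gives the dimensions $\nu(0,\frac12)=0$ and $\nu(1,\frac32)=1$.
\end{Remark}

Let $z_1,\dots,z_N$ be the eigenvalues of $M$, repeated according to algebraic multiplicity. Two of them from the same Jordan block have product $1$ only if the block has eigenvalue $\pm1$ and order at least two. Hence $\omega=0$ if and only if
\begin{equation}\label{recip}
z_i\ne1\ \text{ for all }i,\qquad z_iz_j\ne1\ \text{ for all }i<j .
\end{equation}

\begin{Corollary}\label{STEIN}
For $C,D\in\F^{n_0\times n_1}$, the solutions of $X=CX^\top D$ form a space of dimension~\eqref{omega}, computed from the Jordan blocks of $CD^\top$ with nonzero eigenvalues. The Jordan form of $X\mapsto CX^\top D$ is given by Theorem~\ref{KCF} with $r=1$, all the intervals being of type $0$.
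\end{Corollary}

\pf
Here every $A_k$ is invertible. In a string, $A_\beta e_\beta=0$ if $\beta\in\Z$, and $f_\alpha$ is outside the range of $A_{\alpha-1/2}$ if $\alpha\notin\Z$. So only type $0$ occurs, and $\rho=0$. An equivalence of cycles changes $A_0^{-1}C_0A_1^{-1}C_1=CD^\top$ by a similarity. This product is nilpotent for a string of type $0$ and equals $M$ for $S(M)$. Now apply Theorems~\ref{KCF} and~\ref{DIM}.
\epf

For real square matrices, Corollary~\ref{STEIN} and~\eqref{recip} give back~\cite[Theorem~2.1]{Chiang}.

We return to Eq.~\eqref{gen}. By~\eqref{Qcan} and~\eqref{comp}, the product of the elementary divisors of $\cQ$ at its finite nonzero eigenvalues is $\prod_{i=1}^N(\lambda^2-z_i)$. So $\cQ$ determines the numbers $z_i$, even when it is singular. The next theorem shows that, for injectivity and surjectivity, the positions of the intervals can be replaced by the ranks of the coefficients.

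\begin{Theorem}\label{ONE}
Let $\F$ be any field, let $m_0,m_1,n_0,n_1\ge1$, and let $\cQ$ be the pencil~\eqref{Q}. Eq.~\eqref{gen} has at most one solution for every $E$ if and only if the following conditions hold:
\begin{itemize}
\item[a.] $\cQ(\lambda)$ has full column rank over $\F(\lambda)$.
\item[b.] $(\rank A=n_0$ or $\rank C=n_1)$ and $(\rank B=n_1$ or $\rank D=n_0)$.
\item[c.] $\cQ$ has a Jordan block of order greater than one at no more than one of the points $0$ and $\infty$.
\item[d.] The numbers $z_1,\dots,z_N$ satisfy~\eqref{recip}.
\end{itemize}
It has at least one solution for every $E$ if and only if c and d hold together with
\begin{itemize}
\item[a$'$.] $\cQ(\lambda)$ has full row rank over $\F(\lambda)$.
\item[b$'$.] $(\rank A=m_0$ or $\rank D=m_1)$ and $(\rank B=m_1$ or $\rank C=m_0)$.
\end{itemize}
\end{Theorem}

\pf
Condition d says that $\omega=0$. For the first assertion we must show that $\rho=0$ is equivalent to a, b and c. All these statements are invariant under equivalence, so we assume that the cycle is~\eqref{can}. Here $T$ is the set of odd integers.

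By~\eqref{Qcan}, condition a says that no interval has type R. Suppose that $[\alpha,\beta]$ has type R. If $\beta>\alpha$, then $\rho>0$ by~\eqref{rho}. If $\beta=\alpha$, then $A_\alpha e_\alpha=0$ and $C_{\alpha+1}e_\alpha=C_{\alpha-1}e_\alpha=0$. Choose $0\ne v\in\F^{n_{\alpha+1}}$. The sequence with $X_\alpha=e_\alpha v^\top$ and $X_{\alpha+1}=ve_\alpha^\top$ is annihilated by $\cL_S(\lambda)$ identically in $\lambda$. Thus $\cL_S$ has a right singular block, and again $\rho>0$.

Now assume a. Only pairs consisting of an interval $U=[\alpha,\beta]$ of type $0$ and an interval $V=[\alpha',\beta']$ of type $\infty$ contribute to $\rho$. Let $s$ and $s'$ be the orders of $K_U$ and $K_V$. By~\eqref{table}, $\kappa(U,V)$ counts the odd numbers among the $\min\{s,s'\}$ consecutive integers starting at $\alpha-\beta'$. It vanishes exactly when
\[
\min\{s,s'\}=1\quad\text{and}\quad\alpha-\beta'\text{ is even}.
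\]
The first requirement holds for all pairs exactly when c holds. As there is no interval of type R, $A_k$ has a nonzero kernel exactly when some interval of type $\infty$ ends at $\beta'\equiv k$. Likewise, $C_k$ has a nonzero kernel exactly when some interval of type $0$ starts at $\alpha\equiv k+1$. So a pair with $\alpha-\beta'$ odd exists exactly when, for $k=0$ or $k=1$, both $A_k$ and $C_k$ have nonzero kernels. Since $(A_0,C_0)=(A,C)$ and $(A_1,C_1)=(B^\top,D^\top)$, this is the failure of b. The first assertion follows.

The operator in~\eqref{gen} is surjective exactly when its adjoint for the nondegenerate form $\operatorname{tr}(Y^\top X)$ is injective. This adjoint is
\[
Y\mapsto A^\top YB^\top-DY^\top C .
\]
It has the form~\eqref{gen}, and its pencil is $\cQ(\lambda)^\top$, which has the same finite and infinite elementary divisors as $\cQ$. Applying the first assertion to it gives a$'$, b$'$, c and d.
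\epf

In particular, a consistent equation~\eqref{gen} has exactly one solution if and only if a--d hold. Having more scalar equations than unknowns does not by itself make this possible.

\begin{Corollary}\label{SIZE}
Fix a field and positive integers $m_0,m_1,n_0,n_1$. There are coefficients of these sizes for which $AXB-CX^\top D=0$ has only the zero solution if and only if
\[
m_0+m_1\ge n_0+n_1\qquad\text{and}\qquad\min\{m_0,m_1\}\ge\min\{n_0,n_1\}.
\]
\end{Corollary}

\pf
The two inequalities follow from a and b, respectively. For the converse we may assume $n_0\le n_1$, by transposing the equation. The inequalities allow us to choose integers $p_0,p_1$ with $n_0\le p_k\le m_k$ and $p_0+p_1=n_0+n_1$. Take $N=0$ and the following intervals:
\[
\begin{array}{c|ccccc}
\text{interval}&[1,\frac52]&[1,\frac32]&[\frac12,1]&[\frac12,\frac12]&[\frac32,\frac32]\\[2pt] \hline
\text{copies}&n_0&p_1-n_0&p_0-n_0&m_0-p_0&m_1-p_1
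\end{array}
\]
The resulting cycle has the prescribed sizes and no interval of type R. Each pair of types $0$ and $\infty$ has $\kappa=\nu(0,\frac12)=0$. Hence $\rho=\omega=0$.
\epf

\section{The connection between Eq.~\eqref{sys} and its conjugate-transpose analogue}

In this section $\F=\mathbb C$, and the last condition in~\eqref{sys} is replaced by $X_r=X_0^*$. The system is then linear over $\mathbb R$. We form its cycle $S$ with $A_{k+r}=B_k^*$ and $C_{k+r}=D_k^*$, and define $\cQ$, $M$, $\cK$, $\rho$ and the numbers $z_i$ from this cycle as before.

\begin{Theorem}\label{STAR}
For complex coefficients of any compatible sizes, the complexification of the real pencil $(X_k)\mapsto(\lambda A_kX_kB_k-C_kX_{k+1}D_k)_{0\le k<r}$, with $X_r=X_0^*$, is strictly equivalent to
\[
\cK\oplus\cK\oplus(\lambda I-\Gamma_{2r}(\overline M\otimes M)).
\]
The homogeneous system has a solution space of real dimension
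\[
2\rho+\sum_{\mu_i\overline{\mu_j}=1}\min\{h_i,h_j\},
\]
where the sum is over ordered pairs $(i,j)$, including $i=j$. For $r=1$ and positive sizes, Theorem~\ref{ONE} holds for $AXB-CX^*D=E$, with d replaced by the condition that $z_i\overline{z_j}\ne1$ for all $i$ and $j$.
\end{Theorem}

\pf
The unknowns correspond to the sequences with $X_{k+r}=X_k^*$. These are the fixed points of an antilinear involution on the $2r$-periodic sequences, so they are a real form of that space. The same is true of the right-hand sides. The complexified pencil is therefore $\cL_{S,\overline S}$, where $\overline S$ is the entrywise conjugate of $S$.

The canonical form of $\overline S$ has the same intervals as that of $S$, with $\overline M$ in place of $M$. Expand $\cL_{S,\overline S}$ by additivity and apply Parts~1 and~3 of Lemma~\ref{strings}. We have $\cL_{S',S''}\sim\cL_{S'',S'}$, and $U\cap(U-t)$ is an integer translate of $U\cap(U+t)$. Hence the terms involving a string add up to $\cK\oplus\cK$. In the remaining term $\cL_{S(M),S(\overline M)}$, multiply the components with $r\le k<2r$ on the left by $M$, in both the domain and the codomain. This gives $\lambda I-\Gamma_{2r}(G)$ with $G(X)=MXM^*$, that is, $G=\overline M\otimes M$.

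The dimension formula now follows from~\eqref{comp}, since $J_{h_j}(\overline{\mu_j})\otimes J_{h_i}(\mu_i)$ has $\min\{h_i,h_j\}$ Jordan blocks.

For $r=1$, the equivalence of $\rho=0$ with a--c was proved for an arbitrary cycle of positive sizes. This gives the injectivity criterion. The adjoint for the form $\operatorname{Re}\operatorname{tr}(Y^*X)$ is $Y\mapsto A^*YB^*-DY^*C$. Its pencil is the coefficientwise conjugate transpose of $\cQ$, and the surjectivity criterion follows as before.
\epf

\section{A method for solving Eq.~\eqref{sys}}

We return to the transpose and to an arbitrary field. The changes of basis in Lemma~\ref{strings} are explicit, so they lead to all solutions of~\eqref{sys}, whether or not the system is singular.

\begin{enumerate}
\item Find $P_k$ and $Q_k$ that bring the cycle to the form~\eqref{can}; see~\cite{Ser} for an algorithm. With $E_{k+r}=E_k^\top$, put $\widetilde E_k=P_kE_kP_{k+r}^\top$ and $X_k=Q_k\widetilde X_kQ_{k+r}^\top$.

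\item For each summand $K_W$ in~\eqref{K}, let $\xi_x$ and $\eta_y$ be the coordinates of $\widetilde X$ and $\widetilde E$ in the bases of Lemma~\ref{strings}. The corresponding equations are
\[
\xi_{y-1/2}-\xi_{y+1/2}=\eta_y\quad(y\in W\setminus\Z),\qquad \xi_x=0\quad(x\notin W).
\]
For types $0$ and $\infty$, this recurrence has a unique solution. For type R, it is always solvable and has one free additive constant. For type L, it is solvable exactly when $\sum_y\eta_y=0$, and the solution is then unique.

\item Let $\widehat X_k$ and $\widehat E_k$ be the $N\times N$ blocks belonging to $\cL_{S(M)}$. Adding their $r$ equations gives the $\top$-Stein equation
\begin{equation}\label{core}
\widehat X_0=M\widehat X_0^\top+F,\qquad F=\widehat E_0+\dots+\widehat E_{r-1}.
\end{equation}
Each solution extends uniquely by $\widehat X_{k+1}=\widehat X_k-\widehat E_k$ for $0\le k<r-1$.
\end{enumerate}

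Thus \eqref{sys} is consistent if and only if all the sums of type L vanish and \eqref{core} is consistent. In characteristic different from two, \eqref{core} can be treated by the averaging device of Zhou, Lam and Duan~\cite[Theorem~1]{ZLD}. Put $\Phi(Y)=MY^\top+F$. Since $\Phi$ is affine, its fixed points are the matrices $\frac12(Y+\Phi(Y))$ with $\Phi(\Phi(Y))=Y$. The last condition is the standard Stein equation
\[
Y=MYM^\top+MF^\top+F .
\]
The procedure is meant for exact arithmetic. The canonical form is discontinuous in the data, and we make no claim of numerical stability.

\section{Conclusion}

The canonical form of the cycle of coefficients determines the Kronecker form of the operator in~\eqref{sys}, for all sizes and over every field. The singular blocks and the blocks at $0$ and $\infty$ come from intersections of intervals. The other blocks come from the single $\top$-Stein operator $X\mapsto MX^\top$. This turns the unique solvability criterion of~\cite{Chiang} into a formula for the dimension of the solution space. It also decides injectivity and surjectivity separately for $AXB-CX^\top D=E$ and for its complex conjugate-transpose analogue.

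\end{document}
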